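\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ve}{\varepsilon}
\newcommand{\sk}{\sqrt{\kappa}}
\newcommand{\tti}{\tau_{\mathrm{ti}}}

\begin{document}
\title{Lower bounds and near-optimal linear rates for stochastic first-order methods, under noise with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work studies the best linear rate attainable on smooth strongly convex functions, in unrestricted dimension, when the gradient noise is only known to satisfy the variance inequalities of Rubbens, Colla and Hendrickx, with nonnegative parameters and no additive constants. These inequalities have a memory: a large gradient at one query may raise the variance at later ones. We prove a lower bound, explicit in all parameters, for every method without internal randomization. A fixed-step method matches it within an absolute constant outside one explicit regime, and within $O(1+\log^2\kappa)$ in that regime, where $\kappa$ is the condition number.

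Past gradients can be much less costly than the current one. If the variance is at most $b$ times an average of past squared gradient norms, with forgetting factor $1/2$, and $2\le b\le\sk/\log^2\kappa$ with $\kappa\ge3$, then the optimal number of queries per halving of the error is of order $\sk\log b$. It is attained by pausing at a point of small gradient, while every linear time-invariant method needs order $b\sk$. When noise dominates, we find the optimal rate exactly.
\end{abstract}

\section{Introduction}

Let $f:\R^d\to\R$ be $L$-smooth and $\mu$-strongly convex, with minimizer $x_\star$ and minimum $f_\star$. Consider a method that minimizes $f$ and receives, at its query $x_k$, the value $f(x_k)$ and a vector $\hat g_k=\nabla f(x_k)+\ve_k$. Rubbens, Colla and Hendrickx \cite{RCH} compute worst-case guarantees for such methods, when their steps are fixed, from two moments of the noise. Writing
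\[
Q_i(x)=A_i(f(x)-f_\star)+B_i\|\nabla f(x)\|^2+C_i\|x-x_\star\|^2,\qquad i=1,2,
\]
and $\A_k$ for the information available before the $k$-th answer, their model is
\begin{equation}\label{eq:noise}
\begin{gathered}
\E[\ve_k|\A_k]=0,\qquad \E[\|\ve_k\|^2|\A_k]\le Q_1(x_k)+\sigma_k^2,\\
\E[\sigma_{k+1}^2|\A_k]\le Q_2(x_k)+(1-\rho)\sigma_k^2 .
\end{gathered}
\end{equation}
Since we study linear convergence, we have set their additive constants $D_1,D_2$ to zero. We have also absorbed their factor $E_1$ into the sequence $\sigma_k^2\ge0$, which we call the \emph{memory}. The model contains three kinds of noise.

\paragraph{Noise without memory}
Taking $Q_2=0$ and $\rho=1$ gives the weak and strong growth conditions. They describe overparameterized finite sums and randomized coordinate descent.

\paragraph{Memory driven by function values}
For variance-reduced estimators such as SAGA \cite{SAGA}, $\sigma_k^2$ measures the error in a table of stored gradients, and is fed through $A_2$.

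\paragraph{Memory driven by gradients}
When $B_2>0$, the variance may be proportional to a moving average of past squared gradient norms. This happens, e.g., if injected noise is calibrated on recent gradients. A Lyapunov analysis treats this term as a strong growth condition of parameter $B_2/\rho$. We will see that this is the right order for time-invariant methods, and can be far too pessimistic for others.

\medskip\noindent\textbf{Goal}. The conclusion of \cite{RCH} proposes to use the framework for designing methods, and to identify the noise assumptions that permit good rates. We determine how far this program can go: given the parameters of \eqref{eq:noise}, we seek the best linear rate that any method can guarantee.

\subsection{Related works}

\paragraph{Computer-aided analyses}
The semidefinite program of \cite{RCH} is a relaxation. Grimmer and Shen \cite{GS} prove that it is tight for the stochastic gradient method (SGD) with short steps, on smooth convex functions under additive noise. Hu and Ouyang \cite{HO} give an exact program of polynomial size for additive and relative noise. Both works consider noise without memory and apply their results to SGD. Our lower bounds hold across methods, so they limit any tightening of the relaxation and any method designed with it.

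\paragraph{Unified noise models}
Gorbunov, Hanzely and Richt\'arik \cite{GHR} analyze SGD under \eqref{eq:noise} with $B_1=-1$ and $B_2=C_1=C_2=0$. The term $B_2$ appears in the nonconvex analysis of Li and Richt\'arik \cite{LR}. These are upper bounds for SGD. We know of no earlier lower bound that accounts for $B_2$.

\paragraph{Optimal methods without memory}
Vaswani, Bach and Schmidt \cite{VBS} obtain the complexity $O((1+B_1)\sk\log\frac1\epsilon)$ under strong growth. When the variance is proportional to $f-f_\star$, lower bounds and accelerated methods are given in \cite{WS,IJLL}. See also \cite{LDG} for lower bounds obtained by randomly withholding exact gradients. The orders of magnitude that we find without memory agree with these works.

\paragraph{Techniques}
Our main lower bound modifies Nesterov's chain function \cite{Nes}. It uses a resisting oracle \cite{NY}, and hides the next coordinate behind a Bernoulli variable as in \cite{ACD}. What is new is that the probability of revealing this coordinate depends on the memory, and is controlled by a logarithmic potential. Our method finds points of small gradient by successive regularizations, an idea from \cite{AZ,FSS,LOZ}. The bound for time-invariant methods adapts the gain-margin argument of \cite{Tan}, brought to optimization in \cite{UPS}.

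\subsection{Contribution}

We measure a linear rate $r^N$ by its \emph{time constant} $1/(1-r)$. Under Assumption~\ref{as:main} (nonnegative parameters, unrestricted dimension, no internal randomization), we
\begin{itemize}
\item Prove a lower bound on the time constant of all methods, and match it by a fixed-step method within a factor $O(1+\log^2\kappa)$. This factor is an absolute constant outside one explicit regime (Theorem~\ref{thm:main}).
\item Determine, within absolute constants and for all parameters, the best time constant of linear time-invariant methods (Theorem~\ref{thm:ti}). It can exceed the optimal one by a factor of order $\sk/\log^2\kappa$.
\item Give the exact optimal time constant when noise dominates (Theorem~\ref{thm:exact}). This result also allows $B_1=-1$, and covers the linearly convergent finite-sum and SAGA models analyzed in \cite{RCH}.
\end{itemize}

\subsection{Notation}

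We denote by $\F_{\mu,L}$ the class of $L$-smooth $\mu$-strongly convex functions, and let $\kappa=L/\mu$. We write $X\lesssim Y$ if $X\le cY$ for an absolute constant $c$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$.

\paragraph{Noise parameters}
Let $\lambda=-\log(1-\rho)\in[\rho,+\infty]$, with $1/\infty=0$, and
\[
u_1=1+\frac{A_1}{2\mu}+B_1+\frac{C_1}{\mu^2},\qquad u_2=\frac{A_2}{2\mu}+B_2+\frac{C_2}{\mu^2}.
\]
For nonnegative parameters, strong convexity gives
\begin{gather}
Q_1(x)\ge\mu^2(u_1-1)\|x-x_\star\|^2,\qquad Q_2(x)\ge\mu^2u_2\|x-x_\star\|^2,\label{eq:Qlow}\\
Q_i(x)\le2\mu u_i(f(x)-f_\star)+B_i\|\nabla f(x)\|^2.\label{eq:Qup}
\end{gather}
If $\nabla^2f=\mu I$, then \eqref{eq:Qlow} holds with equality, whatever the signs of the parameters.

For $u\ge1$ and $v\ge0$, let $\T(u,v)$ be the largest root $\tau$ of $(\tau-u)(\rho\tau-1)-v\tau$. This polynomial is nonpositive at $1/\rho$ and at $u+v/\rho$, and its two positive roots sum to $1/\rho+u+v/\rho$. Hence
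\begin{equation}\label{eq:root}
\max\{1/\rho,\ u+v/\rho\}\le\T(u,v)\le1/\rho+u+v/\rho .
\end{equation}
We set
\[
\tau_0=\T(u_1,u_2),\qquad \tau_1=\T\big(u_1+2(1+B_1)\sk,\ u_2+2B_2\sk\big).
\]

\section{Preliminaries: one accelerated step under noise with memory}

Our accelerated methods are built from a step of Nesterov type \cite{Nes,VBS}. Let $F\in\F_{\mu',L'}$ have minimizer $z_\star$ and minimum $0$. Given points $y,z$ and parameters $a,w\in(0,1]$, the step is
\begin{equation}\label{eq:step}
x=\frac{wy+az}{w+a},\qquad y_+=x-\frac{a}{\sqrt{\mu'L'}}\,\hat g,\qquad z_+=(1-a)z+ax-\frac a{\mu'}\,\hat g,
\end{equation}
where $\hat g$ is an unbiased estimator of $g=\nabla F(x)$. In the next lemma, expectations are conditional on a past that determines $F,y,z,s$ and $V$.

\begin{lemma}\label{lem:step}
Let $U_1,U_2,b_1,b_2,V,s,s_+\ge0$ and $\varrho\in(0,1]$ satisfy
\[
\E\|\hat g\|^2\le2\mu'U_1F(x)+b_1\|g\|^2+V+s,\qquad
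\E s_+\le2\mu'U_2F(x)+b_2\|g\|^2+V+(1-\varrho)s .
\]
Suppose that, for some $\omega>0$,
\begin{equation}\label{eq:cond}
\omega(\varrho-a)\ge1,\qquad(1+w)a(U_1+\omega U_2)\le1-w,\qquad a(b_1+\omega b_2)\sqrt{L'/\mu'}\le w .
\end{equation}
Let $\Psi=wF(y)+\frac{\mu'}2\|z-z_\star\|^2+\frac{(1+w)\omega a^2}{2\mu'}s$, and define $\Psi_+$ likewise from $y_+,z_+,s_+$. Then
\[
\E\Psi_+\le(1-a)\Psi+(1+\omega)a^2V/\mu'.
\]
\end{lemma}

\begin{proof}
Take $z_\star=0$. Smoothness of $F$ and convexity of $\|\cdot\|^2$ yield
\begin{align*}
\E F(y_+)&\le F(x)-\tfrac{a}{\sqrt{\mu'L'}}\|g\|^2+\tfrac{a^2}{2\mu'}\E\|\hat g\|^2,\\
\tfrac{\mu'}2\E\|z_+\|^2&\le(1-a)\tfrac{\mu'}2\|z\|^2+a\big(\tfrac{\mu'}2\|x\|^2-\langle g,x\rangle\big)-(1-a)a\langle g,z-x\rangle+\tfrac{a^2}{2\mu'}\E\|\hat g\|^2.
\end{align*}
By strong convexity, $\frac{\mu'}2\|x\|^2-\langle g,x\rangle\le-F(x)$. By convexity, $-a\langle g,z-x\rangle=w\langle g,y-x\rangle\le w(F(y)-F(x))$. Therefore
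\begin{align*}
\E\big[wF(y_+)+\tfrac{\mu'}2\|z_+\|^2\big]\le{}&(1-a)\big(wF(y)+\tfrac{\mu'}2\|z\|^2\big)-a(1-w)F(x)\\
&-\tfrac{wa}{\sqrt{\mu'L'}}\|g\|^2+\tfrac{(1+w)a^2}{2\mu'}\E\|\hat g\|^2 .
\end{align*}
Add $\frac{(1+w)\omega a^2}{2\mu'}\E s_+$ and insert the two hypotheses. The first condition in \eqref{eq:cond} gives $1+\omega(1-\varrho)\le\omega(1-a)$, which handles $s$. The other two make the coefficients of $F(x)$ and $\|g\|^2$ nonpositive.
\end{proof}

\section{Optimal linear rates under noise with memory}

We first define the quantity of interest and state the main result. We then prove the lower bounds, before constructing the methods.

\subsection{Problem definition}

\begin{assum}\label{as:main}
Let $0<\mu<L$, $A_i,B_i,C_i\ge0$ and $\rho\in(0,1]$.
\begin{itemize}
\item \textbf{Method $\M$.} The method knows the parameters and the dimension, and starts at $x_0=0$. Each $x_{k+1}$ is a measurable function of $(f(x_j),\hat g_j)_{j\le k}$. The method is \emph{fixed-step}, as in \cite{RCH}, if $x_{k+1}=x_0+\sum_{j\le k}\alpha_{k,j}\hat g_j$ with predetermined scalars $\alpha_{k,j}$ that do not depend on $d$. It is \emph{time-invariant} if, in addition, $\alpha_{k,j}$ depends only on $k-j$.
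\item \textbf{Instances.} An instance consists of a dimension $d$, a function $f\in\F_{\mu,L}$ with $\|x_\star\|\le1$, and a process satisfying \eqref{eq:noise} along the run of $\M$, with $\sigma_0^2\le1$. Here $(\A_k)$ is a filtration, $x_k$ and $\sigma_k^2$ are $\A_k$-measurable, and $\ve_k$ is $\A_{k+1}$-measurable. As in \cite{RCH}, the law of $\ve_k$ may depend on the past.
\item \textbf{Performance.} $R_N(\M)$ is the supremum of $\E\|x_N-x_\star\|^2$ over all instances.
\end{itemize}
\end{assum}

\paragraph{Central question}
We wish to determine
\[
\tau_\star=\frac1{1-r_\star},\qquad r_\star=\limsup_{N\to\infty}\Big(\inf_\M R_N(\M)\Big)^{1/N}.
\]
The method may thus be tuned to $N$. We also let $\tti$ be the infimum of $1/(1-r)$ over the time-invariant methods for which $r=\limsup_N R_N(\M)^{1/N}<1$. Clearly $\tau_\star\le\tti$.

The scaling $(f,x,\ve,\sigma^2)\mapsto(t^2f(\cdot/t),tx,t\ve,t^2\sigma^2)$ preserves \eqref{eq:noise} and the class of methods. Hence $\tau_\star$ is unchanged if the bound on $\sigma_0^2$ is replaced by any positive constant independent of $N$. We use this freedom in the lower bounds.

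\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:main}, let
\[
K=u_1+\frac{u_2}\rho+(1+B_1)\sk,\qquad
\Theta=\frac1\rho+K\left(1+\frac1\lambda\log\Big(1+\frac{B_2\sk}K\Big)\right).
\]
Then
\[
\frac\Theta{65}\le\tau_\star\lesssim\Theta\left(1+\frac{B_2}{\rho K}\log^2\kappa\right),
\]
and $\tau_\star\lesssim\Theta$ if $B_2\sk\le K$. Both upper bounds are attained by fixed-step methods.
\end{theorem}

Since $B_2/\rho\le K$, the two sides never differ by more than $O(1+\log^2\kappa)$. They agree up to absolute constants whenever $B_2\min\{\sk,\rho^{-1}\log^2\kappa\}\le K$. The theorem follows from Propositions~\ref{prop:gauss}--\ref{prop:pause}.

\begin{example}[Noise driven by past gradients]\label{ex:b}
Let $\kappa\ge3$, let $1\le B_2\le\sk/\log^2\kappa$, and let the other coefficients of $Q_1,Q_2$ vanish. If $\rho=1/2$, then $K\asymp\sk$ and $\tau_\star\asymp\sk\log(1+B_2)$. If $\rho=1$, the variance is controlled by $B_2\|\nabla f(x_{k-1})\|^2$, and $\tau_\star\asymp\sk$, as without noise. By contrast, placing the same weight on the current gradient gives a time constant of order $B_2\sk$.
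\end{example}

\subsection{Lower bounds}

\paragraph{Statistical bound}
The first bound does not involve $L$. It follows from the classical Bayesian argument with a Gaussian prior, adapted to a variance budget that depends on the queries.

\begin{proposition}\label{prop:gauss}
We have $\tau_\star\ge\tau_0$. This remains true for parameters of any sign, provided $u_1\ge1$ and $u_2\ge0$.
\end{proposition}

\begin{proof}
Assume $\tau_0>1$, as there is otherwise nothing to prove. For small $\eta>0$, let
\[
u_1'=1+(1-\eta)(u_1-1),\quad u_2'=(1-\eta)u_2,\quad \tau=\T(u_1',u_2')>1,\quad P_k=\tfrac12(1-1/\tau)^k .
\]
Draw $x_\star\sim\mathcal N(0,P_0I/d)$, and let $f(x)=\frac\mu2\|x\|^2-\mu\langle x,x_\star\rangle$. Run $\M$ with independent noises $\ve_k\sim\mathcal N(0,\mu^2(\tau-1)P_kI/d)$, and with $\sigma_k^2=\mu^2(\tau-u_1')P_k$.

The $k$-th answer is equivalent to the pair $(\langle x_k,x_\star\rangle,\,x_\star-\ve_k/\mu)$, and $P_{k+1}^{-1}=P_k^{-1}+((\tau-1)P_k)^{-1}$. By induction, the law of $x_\star$ given the first $k$ answers is Gaussian with covariance $P_k\Pi_k/d$, where $\Pi_k$ projects onto $\{x_0,\dots,x_{k-1}\}^\perp$. Thus $\|x_k-x_\star\|^2$ stochastically dominates $P_k\chi^2_{d-k}/d$. Consequently, for fixed $N$, the event
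\[
\mathcal G=\big\{\|x_\star\|\le1,\ \text{and}\ \|x_k-x_\star\|^2\ge(1-\eta)P_k\ \text{for all }k\le N\big\}
\]
has probability tending to $1$ as $d\to\infty$.

Whenever $\|x_k-x_\star\|^2\ge(1-\eta)P_k$, the equality case of \eqref{eq:Qlow} and the definition of $\tau$ give
\begin{align*}
\mu^2(\tau-1)P_k&=\mu^2(u_1'-1)P_k+\sigma_k^2\le Q_1(x_k)+\sigma_k^2,\\
\sigma_{k+1}^2-(1-\rho)\sigma_k^2&=\mu^2u_2'P_k\le Q_2(x_k).
\end{align*}
At the first $k$ for which the distance condition fails, modify the process by setting $\ve_j=0$ and $\sigma_{j+1}^2=0$ for all $j\ge k$. For each fixed $x_\star$, the modified process satisfies \eqref{eq:noise}, and it agrees with the original one on $\mathcal G$. Averaging over $x_\star$ and letting $d\to\infty$ gives $R_N(\M)\ge(1-\eta)P_N$. Hence $\tau_\star\ge\tau$, and we let $\eta\to0$.
\end{proof}

\paragraph{Cost of a memory driven by gradients}
In the next construction, a method discovers a new direction only if its gradient is large compared with the current noise. Such a query multiplies the memory, which must then be given time to decay.

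\begin{proposition}\label{prop:chain}
Under Assumption~\ref{as:main}, $\tau_\star\ge\Theta/65$.
\end{proposition}

\begin{proof}
Fix $\M$ and $N$.

\emph{The function.} Let $q=\frac{\sk-1}{\sk+1}$ and $c=\sqrt{1-q^2}$, so that $\frac{L-\mu}4=\frac{\mu q}{(1-q)^2}$ and $\frac{1+q}{1-q}=\sk$. Choose $m>N$ with $q^{2(m-N)}\le\frac12$. Let $h_i=cq^{i-1}(1-q)$. Let $\psi_i$ be the Huber function with $\psi_i(0)=0$ whose derivative is the projection onto $[-h_i,h_i]$. Given orthonormal vectors $v_1,\dots,v_m$, to be chosen below, put $y_0=c$, $y_i=\langle v_i,x\rangle$, and
\[
f(x)=\frac\mu2\|x\|^2+\frac{L-\mu}4\Big(\sum_{i=1}^m\psi_i(y_{i-1}-y_i)+\frac{1-q}2y_m^2\Big).
\]
The term in parentheses is convex and $4$-smooth, so $f\in\F_{\mu,L}$. The identity $\mu cq^i=\frac{L-\mu}4(h_i-h_{i+1})$ shows that $x_\star=c\sum_iq^iv_i$. In particular $\|x_\star\|\le1$.

For $n\le N$, say that $x$ has \emph{level} $n$ if $y_i=0$ for all $i>n$. At such a point,
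\[
\nabla f(x)=g^\circ+\gamma v_{n+1},\qquad \gamma=-\tfrac{L-\mu}4\psi_{n+1}'(y_n),\qquad g^\circ\perp v_{n+1},
\]
and $f(x),g^\circ,\gamma$ are given by formulas involving only $x,v_1,\dots,v_n$. Moreover, with $e_n=q^{2n+2}/2$,
\begin{equation}\label{eq:level}
\|x-x_\star\|^2\ge c^2\sum_{i=n+1}^mq^{2i}\ge e_n,\qquad
\gamma^2\le\Big(\frac{L-\mu}4h_{n+1}\Big)^2=2\mu^2\sk\,e_n .
\end{equation}

\emph{The noise.} Let $\beta=\max\{1,K/(4\sk)\}$, $n_0=0$ and $s_0=1$. Suppose $x_k$ has level $n_k$, with associated quantities $g_k^\circ,\gamma_k$. Draw $\xi_k\in\{0,1\}$ with conditional mean
\[
p_k=\frac{\gamma_k^2}{\beta\gamma_k^2+s_k}\qquad(p_k=0\text{ if }\gamma_k=0).
\]
Answer $\hat g_k=g_k^\circ$ if $\xi_k=0$, and $\hat g_k=g_k^\circ+\gamma_kv_{n_k+1}/p_k$ if $\xi_k=1$. Set
\[
n_{k+1}=n_k+\xi_k,\qquad s_{k+1}=(1-\rho)s_k+\frac{B_2\gamma_k^2}2,\qquad \sigma_k^2=s_k+\frac{\mu^2u_2e_{n_k}}{2\rho}.
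\]
The answer is unbiased, with variance at most $(\beta-1)\gamma_k^2+s_k$. Averaging the bounds $Q_i(x_k)\ge B_i\gamma_k^2$ and \eqref{eq:Qlow}, and using \eqref{eq:level}, we obtain
\begin{align*}
Q_1(x_k)+\sigma_k^2&\ge\Big(\frac{B_1}2+\frac{u_1-1+u_2/\rho}{4\sk}\Big)\gamma_k^2+s_k\ge(\beta-1)\gamma_k^2+s_k,\\
Q_2(x_k)&\ge\tfrac12B_2\gamma_k^2+\tfrac12\mu^2u_2e_{n_k}\ge\sigma_{k+1}^2-(1-\rho)\sigma_k^2 ,
\end{align*}
where the last step uses $e_{n_{k+1}}\le e_{n_k}$. Hence \eqref{eq:noise} holds.

\emph{The directions.} We now ensure that $x_k$ always has level $n_k$. Take $d=2^{N+1}+m$. To a binary word $\xi$ of length $k\le N$, associate the point $x(\xi)$ that $\M$ produces after $k$ answers computed by the formulas above. Discard words having a $1$ at a step where $p_j=0$. If $\xi$ contains $n$ ones, these answers involve only $v_1,\dots,v_n$. We can therefore choose, for $n=0,\dots,m-1$ in turn, a unit vector $v_{n+1}$ orthogonal to $v_1,\dots,v_n$ and to every $x(\xi)$ such that $\xi$ has at most $n$ ones. Each $x(\xi)$ then has the required level, so the formulas give the true values of $f$, $g^\circ$ and $\gamma$.

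\emph{The number of discoveries.} We have $\E n_N=\E\sum_{k<N}p_k$ and $p_k\le1/\beta$. Suppose further that $\rho<1$ and $B_2>0$. Then $s_k>0$ and $p_k\le\gamma_k^2/s_k$. By concavity of the logarithm, and since $\beta p_k\le1$,
\[
\log\frac{s_{k+1}}{s_k}\ge-\lambda+\log\Big(1+\frac{B_2p_k}2\Big)\ge-\lambda+\beta p_k\log\Big(1+\frac{B_2}{2\beta}\Big).
\]
By \eqref{eq:level}, $s_N\le\bar s:=1+B_2\mu^2\sk/(2\rho)$. Summation gives, on every run,
\[
\beta\log\Big(1+\frac{B_2}{2\beta}\Big)\sum_{k<N}p_k\le\lambda N+\log\bar s .
\]
The factor in front of the sum increases with $\beta$, and $\beta\ge K/(4\sk)$. In all cases we conclude that
\[
\E n_N\le\frac N\Lambda+c_0,\qquad
\Lambda=\frac K{4\sk}\max\Big\{1,\frac1\lambda\log\Big(1+\frac{B_2\sk}K\Big)\Big\}\ge\frac{\Theta-1/\rho}{8\sk},
\]
where $c_0$ depends neither on $N$ nor on $\M$.

\emph{The rate.} By \eqref{eq:level} and Jensen's inequality, $\E\|x_N-x_\star\|^2\ge\frac12q^{2+2\E n_N}$. Thus $r_\star\ge q^{2/\Lambda}$. As $\log(1/q)\le2/(\sk-1)$, this gives $\tau_\star\ge\Lambda(\sk-1)/4$. For $\kappa\ge4$, it follows that $\Theta-1/\rho\le64\tau_\star$. For $\kappa<4$, Proposition~\ref{prop:gauss} and \eqref{eq:root} give
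\[
\Theta-1/\rho\le K+B_2\sk/\rho\le3(u_1+u_2/\rho)\le3\tau_\star .
\]
They also give $1/\rho\le\tau_\star$, which concludes the proof.
\end{proof}

\subsection{Upper bounds}

\paragraph{Constant parameters}
When $B_2$ is small, it suffices to repeat \eqref{eq:step}.

\begin{proposition}\label{prop:const}
Under Assumption~\ref{as:main}, $\tti\le\tau_1$. If $B_2\sk\le K$, then $\tau_1\lesssim\Theta$.
\end{proposition}

\begin{proof}
Take $0<a<1/\tau_1$, $\omega=1/(\rho-a)$ and $w=a(1+B_1+\omega B_2)\sk$. The definition of $\tau_1$ gives $a(u_1+\omega u_2)+2w\le1$. Also $(1+w)(1-2w)\le1-w$. By \eqref{eq:Qup}, Lemma~\ref{lem:step} therefore applies to $F=f-f_\star$ with $U_i=u_i$, $b_1=1+B_1$, $b_2=B_2$, $V=0$, $\varrho=\rho$ and $s=\sigma_k^2$. Iterating \eqref{eq:step} from $y=z=x_0$ defines a time-invariant method. Its queries are convex combinations of $y$ and $z$, so $R_N=O((1-a)^N)$. Letting $a\to1/\tau_1$ proves the first claim.

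Now let $t=B_2\sk/K\le1$. By \eqref{eq:root}, $\tau_1\le1/\rho+2K(1+t/\rho)$. Since $1/\rho\le1+1/\lambda$, we have $t/\rho\le1+2\log(1+t)/\lambda$.
\end{proof}

\paragraph{A method that pauses}
When $B_2$ is large, we follow each useful query with a \emph{pause}: several queries at an \emph{anchor} $\bar x$, whose answers are discarded. A pause drains the memory, provided the gradient at the anchor is small. The method therefore works in epochs, each of which produces a better anchor.

\begin{proposition}\label{prop:pause}
Under Assumption~\ref{as:main}, suppose $B_2\sk>K$. Let
\[
T=\max\Big\{1,\Big\lceil\frac1\lambda\log\Big(1+\frac{B_2\sk}K\Big)\Big\rceil\Big\},\qquad J=\lceil\log_4\kappa\rceil,\qquad K'=K+\frac{B_2J^2}\rho .
\]
Then $\tau_\star\lesssim TK'$, and this bound is attained by a fixed-step method.
\end{proposition}

\begin{proof}
Take $f_\star=0$. We will use $\kappa\le4^J$ and $1\le J\le2^J\le2\sk\le2K$.

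\emph{Effect of a pause.} A pause consists of $T$ queries at $\bar x$. Let $W=Q_2(\bar x)/\rho$. We have $(1-\rho)^T\le\min\{1/2,\,K/(B_2\sk)\}$. Hence $n$ consecutive pauses turn a memory $\sigma^2$ into one of conditional mean at most $2^{-n}\sigma^2+W$. By \eqref{eq:Qup}, a query at $x$ followed by one pause has noise $\ve$ and final memory $\sigma_+^2$ satisfying, conditionally on the past,
\begin{equation}\label{eq:block}
\begin{gathered}
\E\|\ve\|^2\le H(x)+\sigma^2,\qquad \E\sigma_+^2\le H(x)+W+\sigma^2/2,\\
\text{where}\quad H(x)=2\mu Kf(x)+\frac K{\sk}\|\nabla f(x)\|^2 .
\end{gathered}
\end{equation}
At the start of an epoch, define
\[
\Delta=\E\Big[f(\bar x)+\frac{\|\nabla f(\bar x)\|^2}{\mu J^2}+\frac{\sigma^2}{\mu K'}\Big].
\]
By \eqref{eq:Qup}, $\E W\le2\mu K'\Delta$. We construct an epoch of $O(TK')$ queries that halves $\Delta$.

\emph{Description of an epoch.} Let $\delta\in(0,1/136]$ be an absolute constant, fixed later. Until then, constants hidden in $\lesssim$ do not depend on $\delta$. An epoch has stages $j=0,\dots,J$, with outputs $o_j$. Put $o_{-1}=\bar x$ and
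\[
\mu_j=4^j\mu,\qquad t_j=\min\{2^{j/2},J\},\qquad n_j=\Big\lceil\frac{K'}{\delta t_j}\Big\rceil,\qquad k_j=\frac{136K}{2^j}.
\]
Note that $68\le k_j\le n_j$. Let $F_0=f$. For $j\ge1$, let $F_j$ be $f+\frac{\mu_j}2\|\cdot-o_{j-1}\|^2$ minus its minimum. Then $F_j\in\F_{\mu_j,5L}$, and each answer provides an unbiased estimator of $\nabla F_j$ with the same noise.

Stage $j$ starts from $y=z=o_{j-1}$. For $k=0,\dots,n_j-1$, it applies \eqref{eq:step} to $F_j$ with $w=1/2$ and $a=a_k=2/(k+k_j)$, and pauses at $\bar x$ after each query. It outputs the last $y$ as $o_j$, and then makes $n_j$ further pauses at $\bar x$. After stage $J$, the point $o_J$ becomes the anchor, and the epoch ends with $\lceil\log_2(1/\delta)\rceil$ pauses at $o_J$. The first anchor is $x_0$. Every query is $x_0$ plus a predetermined combination of the answers, so the method is fixed-step.

\emph{One stage.} Let $z_j^\star$ minimize $F_j$, and let $G_j=\|\nabla f(z_j^\star)\|$, so that $G_0=0$. For all $x$,
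\begin{equation}\label{eq:compare}
f(x)\le F_j(x)+f(o_{j-1}),\qquad \|\nabla f(x)\|\le\|\nabla F_j(x)\|+G_j .
\end{equation}
Both are clear for $j=0$. For $j\ge1$, the first holds because the subtracted minimum is at most $f(o_{j-1})$. The second follows from $\nabla F_j(x)=\nabla f(x)-\nabla f(z_j^\star)+\mu_j(x-z_j^\star)$ and monotonicity of $\nabla f$.

By \eqref{eq:block}, \eqref{eq:compare} and $K\ge\sk$, the hypotheses of Lemma~\ref{lem:step} hold with
\[
U_1=U_2=\frac K{4^j},\quad b_1=b_2=\frac{3K}{\sk},\quad\varrho=\frac12,\quad V_j=2\mu Kf(o_{j-1})+\frac{2KG_j^2}{\sk}+W .
\]
Conditions \eqref{eq:cond} hold for $\omega=4$, since $a_k\le2^j/(68K)\le1/34$ and $15\sqrt5<34$. Let $\Psi_k=\frac12F_j(y)+\frac{\mu_j}2\|z-z_j^\star\|^2+3a_k^2\sigma^2/\mu_j$, evaluated after $k$ steps and their pauses. As $a_k$ decreases, the lemma gives, with $l=k+k_j$,
\[
l(l-1)\E\Psi_{k+1}\le(l-1)(l-2)\E\Psi_k+20\,\E V_j/\mu_j .
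\]
Write $X_j=\mu_j\E\Psi_{n_j}$ and $\Gamma_j=2\mu_j\E F_j(o_{j-1})$. Let $S_j$ be the expected memory at the start of stage $j$, and $S_{J+1}$ the one at the end of stage $J$. Strong convexity gives $\mu_j\E\Psi_0\le\Gamma_j+12S_j/k_j^2$. Summing over $k$, we obtain
\begin{equation}\label{eq:stage}
X_j\le(k_j/n_j)^2\,\Gamma_j+(12S_j+20\,\E V_j)/n_j .
\end{equation}

\emph{Links between stages.} We have $\mu_j\E F_j(o_j)\le2X_j$. Since $F_0=f$, \eqref{eq:compare} yields
\begin{equation}\label{eq:link1}
\mu\,\E f(o_j)\le2\sum_{i\le j}4^{-i}X_i .
\end{equation}
Since $a_{n_j}\ge1/n_j$, the expected memory before the $n_j$ further pauses is at most $n_j^2X_j/3$. As $n^22^{-n}\le3$ for all $n$,
\begin{equation}\label{eq:link2}
S_{j+1}\le X_j+\E W .
\end{equation}
Finally, let $j\ge1$, and let $\ell\le f$ be the tangent affine function of $f$ at $z_{j-1}^\star$. The minimum of $\ell+\frac{\mu_j}2\|\cdot-o_{j-1}\|^2$ equals $\ell(o_{j-1})-G_{j-1}^2/(2\mu_j)$. Moreover $f-\ell\le F_{j-1}$, because their difference is convex and vanishes with its gradient at $z_{j-1}^\star$. Together with strong convexity of $F_j$, this gives
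\[
\frac{G_j^2}{2\mu_j}=\frac{\mu_j}2\|o_{j-1}-z_j^\star\|^2\le F_j(o_{j-1})\le F_{j-1}(o_{j-1})+\frac{G_{j-1}^2}{2\mu_j}.
\]
By induction on $j$,
\begin{equation}\label{eq:link3}
\E G_j^2\le\Gamma_j\le16\sum_{i<j}X_i\qquad(j\ge1).
\end{equation}

\emph{All stages.} Suppose $X_i\le t_i\mu\Delta$ for all $i<j$. By \eqref{eq:link1}--\eqref{eq:link3}, or by the definition of $\Delta$ if $j=0$,
\[
\E f(o_{j-1})\lesssim\Delta,\qquad S_j\lesssim\mu K'\Delta,\qquad \E G_j^2\le\Gamma_j\lesssim2^{j/2}\mu\Delta\lesssim\sk\,\mu\Delta .
\]
Hence $\E V_j\lesssim\mu K'\Delta$. Since $(k_j/n_j)^2\lesssim\delta^22^{-j}$ and $t_j\ge1$, \eqref{eq:stage} gives
\begin{equation}\label{eq:X}
X_j\lesssim\delta t_j\mu\Delta .
\end{equation}
For $\delta$ small enough the induction closes, and \eqref{eq:X} holds for all $j\le J$.

\emph{End of the epoch.} By \eqref{eq:link1} and \eqref{eq:X}, $\E f(o_J)\lesssim\delta\Delta$. Smoothness and $L\le\mu_J$ give $\|\nabla F_J\|^2\le10\mu_JF_J$. Thus \eqref{eq:compare} and \eqref{eq:link3} imply
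\[
\E\|\nabla f(o_J)\|^2\lesssim\sum_{j\le J}X_j\lesssim\delta J^2\mu\Delta .
\]
After the final pauses, the expected memory is at most $\delta S_{J+1}+\E Q_2(o_J)/\rho\lesssim\delta\mu K'\Delta$. The new value of $\Delta$ is therefore $\lesssim\delta\Delta$. We fix $\delta$ so that it is at most $\Delta/2$.

Since $\sum_j1/t_j\le6$ and $J\le2K$, an epoch uses $O(TK')$ queries. Given $N$, we take the latest anchor as $x_N$, and conclude from $\E\|\bar x-x_\star\|^2\le2\Delta/\mu$.
\end{proof}

\section{Applications: limits of moment-based analyses}

The program of \cite{RCH} returns upper bounds valid for all noises satisfying \eqref{eq:noise}. It can therefore never certify a time constant below $\tau_\star$. We now compare $\tau_\star$ with the performance of usual methods.

\paragraph{Time-invariant methods}
This class contains SGD, the heavy-ball method and Nesterov's method with constant parameters. It is also the usual search space of control-theoretic design \cite{LRP}. For these methods, $B_2/\rho$ is as costly as $B_1$.

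\begin{theorem}\label{thm:ti}
Under Assumption~\ref{as:main},
\[
\max\Big\{\tau_0,\ \frac{(4+B_1+B_2/\rho)\sk}{23}\Big\}\le\tti\le\tau_1 .
\]
In particular, $\tti\asymp1/\rho+K+B_2\sk/\rho$.
\end{theorem}

\begin{proof}
By Propositions~\ref{prop:gauss} and~\ref{prop:const} and by \eqref{eq:root}, only the second lower bound needs a proof. Let $B=B_1+B_2/\rho$. Consider a method with $\alpha_{k,j}=\alpha_{k-j}$ and a number $r$ with $\limsup_N R_N(\M)^{1/N}<r<1$. Put $R=r^{-1/2}$.

For $\nu\in[\mu,L]$, take $d=1$ and $f(x)=\frac\nu2(x+1)^2$. Let $\sigma_0^2=0$, $\sigma_{k+1}^2=(1-\rho)\sigma_k^2+B_2f'(x_k)^2$, and $\ve_k=\pm(B_1f'(x_k)^2+\sigma_k^2)^{1/2}$ with independent fair signs. Define the formal power series
\[
\Phi=-\sum_{i\ge0}\alpha_i\zeta^{i+1},\qquad Z_\nu=\frac{\nu\Phi}{1+\nu\Phi}=\sum_{k\ge1}c_k\zeta^k,\qquad\frac{1-Z_\nu}{1-\zeta}=\sum_{k\ge0}m_k\zeta^k .
\]
Then $x_k-x_\star=m_k-\nu^{-1}\sum_{j<k}c_{k-j}\ve_j$. The sum $\mathcal E=\sum_kR^{2k}\E(x_k-x_\star)^2$ is positive and finite, and $\sum_jR^{2j}\E\ve_j^2\ge\nu^2B\mathcal E$. Orthogonality of the noises gives
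\[
\mathcal E\ge\sum_km_k^2R^{2k}+B\mathcal E\sum_kc_k^2R^{2k}.
\]
Hence each $Z_\nu$ is analytic on $|\zeta|<R$, with $Z_\nu(1)=1$ and $B\sum_kc_k^2R^{2k}\le1$.

On this disk, $(1-Z_\nu)\big(1+(\nu/\mu-1)Z_\mu\big)=1-Z_\mu$. If the second factor vanished, we would get $Z_\mu=1$ and then $\nu=0$. Letting $\nu$ range over $(\mu,L]$, we see that $1+(\kappa-1)Z_\mu$ omits $(-\infty,0]$. Its principal square root $h$ thus has positive real part, and
\[
h(1)=\sk,\qquad h^2\big(1-(1-1/\kappa)Z_L\big)=1 .
\]
Let $s=\sqrt{B/(B+4)}$. By the Cauchy--Schwarz inequality, $|Z_L|\le1/2$ on $|\zeta|\le sR$. It follows that $sR<1$ and $|h(sR)|\le\sqrt2$. Harnack's inequality for $\operatorname{Re}h$, between the points $sR$ and $1$, yields
\[
\sk\le\sqrt2\cdot\frac{1+1/R}{1-1/R}\cdot\frac{1-s}{1+s}\le\sqrt2\cdot\frac4{1-r}\cdot\frac4{B+4}.
\]
Since $16\sqrt2<23$, the bound follows.
\end{proof}

In Example~\ref{ex:b}, take $\rho=1$ and $B_2=\sk/\log^2\kappa$ with $\kappa$ large. Then $\tau_\star\asymp\sk$, whereas $\tti\asymp\kappa/\log^2\kappa$. Time-invariant methods lose almost all the benefit of acceleration, although other fixed-step methods keep it.

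\paragraph{Dominant noise}
When the noise is large enough, Proposition~\ref{prop:gauss} is exact.

\begin{theorem}\label{thm:exact}
In Assumption~\ref{as:main}, allow $B_1\ge-1$ provided $u_1\ge1$. Suppose $\rho\tau_0>1$, and let
\[
\omega=(\rho-1/\tau_0)^{-1},\quad \bar A=A_1+\omega A_2,\quad\bar B=1+B_1+\omega B_2,\quad\bar C=C_1+\omega C_2 .
\]
If $\bar A/2+2\bar C/\mu\ge\bar B(L-\mu)$, then $\tau_\star=\tau_0$. It is attained by SGD with stepsize $\alpha=1/(\mu\tau_0)$.
\end{theorem}

\begin{proof}
The lower bound is Proposition~\ref{prop:gauss}. For the upper bound, we use a Lyapunov function of the form introduced in \cite{GHR}. Translate so that $x_\star=0$ and $f_\star=0$. Let $\mathcal V_k=\|x_k\|^2+\alpha^2\omega\sigma_k^2$, $\varphi=f-\frac\mu2\|\cdot\|^2$ and $h=\nabla\varphi(x_k)$. The definition of $\tau_0$ gives $\tau_0=u_1+\omega u_2=\bar A/(2\mu)+\bar B+\bar C/\mu^2$. Expanding $\|x_k-\alpha\hat g_k\|^2$ and using \eqref{eq:noise}, we find
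\[
\E[\mathcal V_{k+1}|\A_k]\le\Big(1-\frac1{\tau_0}\Big)\mathcal V_k+\alpha^2\Big(\bar A\varphi(x_k)+\bar B\|h\|^2-\big(\bar A+\tfrac{2\bar C}\mu\big)\langle h,x_k\rangle\Big).
\]
The function $\varphi$ is convex, $(L-\mu)$-smooth and minimized at $0$. Therefore $\varphi(x_k)\le\langle h,x_k\rangle-\frac{\|h\|^2}{2(L-\mu)}$ and $\langle h,x_k\rangle\ge\frac{\|h\|^2}{L-\mu}$. By the hypothesis, the last term of the display is nonpositive.
\end{proof}

\paragraph{Finite sums, SAGA and coordinate descent}
If $B_1=-1$ and $B_2=0$, then $\bar B=0$ and the last hypothesis of Theorem~\ref{thm:exact} is automatic. This gives the following limits for the linearly convergent examples of \cite[Section~4]{RCH}.
\begin{itemize}
\item For overparameterized finite sums, take $A_1\ge2L$, $B_1=-1$ and no memory. Then $\tau_\star=A_1/(2\mu)$, so the rate $1-2\mu/A_1$ reported there cannot be improved by any method. That rate does require $B_1=-1$, as in \cite{GHR}. With $B_1=0$, as the hypothesis is printed in \cite{RCH}, Theorem~\ref{thm:exact} gives $\tau_\star=1+A_1/(2\mu)$.
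\item For the SAGA model with $n$ components, $B_1=-1$, $u_1=2\kappa$, $u_2=2\kappa/n$ and $\rho=1/n$. Hence
\[
\tau_\star=\tfrac12\big(n+4\kappa+\sqrt{n^2+16\kappa^2}\big).
\]
This is about $45.6$ for the values $n=\kappa=10$ used in \cite{RCH}.
\item For coordinate descent with $n$ blocks, the model has $B_1=n-1$ and no memory. Theorem~\ref{thm:main} gives $\tau_\star\asymp n\sk$. The time constant of order $n\kappa$ found in \cite{RCH} can be reduced by a factor of order $\sk$, as in \cite{VBS}, and no further.
\end{itemize}
These statements concern the moment models. Methods that use the finite-sum or coordinate structure itself may be faster.

\section{Conclusion}

For nonnegative parameters, we have determined the best linear rate permitted by \eqref{eq:noise} within a factor $O(1+\log^2\kappa)$, and within absolute constants outside one regime. The dependence on past gradients can be logarithmic, although it is linear for every time-invariant method. A design procedure based on \cite{RCH} must therefore allow time-varying steps in order to approach the optimal rate.

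\paragraph{Extensions}
We have not closed the gap in Theorem~\ref{thm:main} when $K$ is much smaller than both $B_2\sk$ and $B_2\rho^{-1}\log^2\kappa$. The extra factor comes from computing an anchor of small gradient. Under additive noise, this task is known to require a logarithmic factor \cite{FSS}, so the lower bound may be improvable there. Proposition~\ref{prop:chain} also leaves open the case of methods with internal randomization.

\end{document}
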